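# The Cost of Learning What Not to Learn: Minimax Rates for Action Elimination

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent with many actions can discard useless ones by learning to predict an elimination signal. Suppose that the mean of the signal is linear in $d$ features, at most $\ell$ for valid actions, and at least $u=\ell+\Delta$ for invalid ones. Zahavy et al. (2018) proved that Q-learning with elimination converges and plays each invalid state-action pair $O(d\log t/\Delta^2)$ times in $t$ steps. We bound the invalid plays of an action summed over all states and all time, and prove matching lower bounds for $1/4\le\ell\le3/4$. The answer depends on the miss rate $\alpha=1-u$. Up to logarithmic factors, the minimax cost is $d/\Delta^2$ when $\alpha\ll d^{-1/2}$ and $\alpha d^2/\Delta^2$ when $\alpha\gg d^{-1/2}$, so it jumps by a factor of $\sqrt d$ at the threshold. If the signal affects the trajectory only through the elimination decisions, the minimax cost is $(d+\alpha^3d^2)/\Delta^2$. Q-learning converges in every case.

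## 1 Introduction

In many Reinforcement Learning (RL) problems, most actions make no sense in most states, and the environment says so immediately. A text game, for instance, rejects a command that it cannot carry out. Zahavy et al. (2018) proposed to learn this feedback with a linear contextual bandit and to run Q-learning on the actions that survive. Their Proposition 1 gives convergence, together with a bound on the plays of each invalid state-action pair.

For a noisy signal, that bound grows with time, and its sum grows with the size of the state space $\mathcal S$. Standard linear bandit tools remove both dependencies, at a cost of $\tilde O(d^2/\Delta^2)$ invalid plays per action. However, these tools do not use the fact that an elimination signal is often *reliable*: an invalid action rarely fails to trigger it.

In this work, we determine how much reliability is worth. We allow valid actions to trigger false alarms at a constant rate, so the problem is noisy even when the miss rate $\alpha$ is zero. We treat the general model, where the next state may reveal the signal, and a *decoupled* model, where only the elimination rule sees it.

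| | $\alpha\ll d^{-1/2}$ | $d^{-1/2}\ll\alpha\le d^{-1/3}$ | $\alpha\ge d^{-1/3}$ |
|---|---|---|---|
| Zahavy et al., summed over states | $\lvert\mathcal S\rvert d\log t$ | $\lvert\mathcal S\rvert d\log t$ | $\lvert\mathcal S\rvert d\log t$ |
| Standard linear bandit tools | $d^2$ | $d^2$ | $d^2$ |
| **Minimax, general** | $d$ | $\alpha d^2$ | $\alpha d^2$ |
| **Minimax, decoupled** | $d$ | $d$ | $\alpha^3d^2$ |

*Table 1: Invalid plays per action, in units of $\Delta^{-2}$ and up to logarithmic factors, for $1/4\le\ell\le3/4$. The symbols $\ll$ and $\gg$ also hide logarithmic factors.*

## 2 Related Work

**Action elimination:** Even-Dar et al. (2003) eliminate actions with confidence intervals on their values. Our model is that of Zahavy et al. (2018). Reboul et al. (2026) learn a linear action mask when each attempt reveals the exact score, in which case $d$ invalid attempts suffice. Feedback that arrives only on accepted items goes back to apple tasting (Helmbold et al., 2000).

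**Linear bandits and selective sampling:** The $\tilde O(d^2/\Delta^2)$ baseline follows by applying the confidence ellipsoid of Abbasi-Yadkori et al. (2011) to uncertain rounds only; see He et al. (2021), and also Dekel et al. (2012). We do not claim it as new. For contexts fixed in advance, Cesa-Bianchi et al. (2009) obtain query bounds that are linear in $d$ but grow with the horizon. Variance-dependent regret bounds (Zhou et al., 2021; Zhao et al., 2023) are the closest relatives of our $\alpha d^2$ term. They charge the variance of every played round, which here can be constant on valid rounds. We know of no earlier result that gives the jump or the cubic law.

**Techniques:** We combine experts by weighted majority under label noise (Littlestone and Warmuth, 1994; Ben-David et al., 2009). Using *repaired* ridge predictors as experts is an idea of Jin (2026), whose lower bound also hides an informative feature among identically distributed decoys. Our addition is a cascade in which the number of repairs halves at each level. The recursion for the ridge error follows Dani et al. (2008) and Zhou et al. (2021). Keeping sampling decisions independent of the stored noise goes back to Auer (2002). Our tensor lift is an online version of a construction of Barvinok (2012). A related $\sqrt d$ threshold appears in misspecified linear models (Du et al., 2020; Lattimore et al., 2020).

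## 3 Action Elimination

Consider an MDP with finite state and action sets $\mathcal S$ and $\mathcal A$, bounded rewards, and discount $\gamma<1$. Playing $a_t$ in $s_t$ produces a reward $r_t$, a signal $e_t\in[0,1]$ and a next state $s_{t+1}$. Their joint law, given the past, depends only on $(s_t,a_t)$. Each state-action pair is *valid* or *invalid*, and every optimal action is valid.

**Definition 1.** At each step, an *elimination rule* uses the history to choose a set $A_t$ of admissible actions, and eliminates the others at $s_t$. A *behavior* then picks $a_t\in A_t$, in any way that depends on the history. We write $N_a$ for the total number of steps at which $a$ is played in a state where it is invalid.

The run stops if $A_t$ is empty, which can happen only if a valid pair is eliminated.

**Definition 2.** An instance, meaning an MDP with a behavior, is *decoupled* if:

- $e_t$ is independent of $(r_t,s_{t+1})$ given $(s_t,a_t)$; and
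- the behavior uses only states, actions, rewards, admissible sets and its own randomness.

The second condition holds for $\epsilon$-greedy Q-learning on the admissible sets.

### 3.1 Action elimination with contextual bandits

A feature vector $x(s)\in\mathbb R^d$ is revealed when $s$ is visited. The mean signal at $(s,a)$ is $\theta_a^\top x(s)$. It lies in $[0,\ell]$ for valid pairs and in $[u,1]$ for invalid pairs, where $\ell<u$.

Bounds $\|\theta_a\|\le S$ and $\|x(s)\|\le L$ are known. We rescale so that $\|\theta_a\|\le1$ and $\|x(s)\|\le B=\max\{1,SL\}$. The rule knows $\ell$, and it knows $u$ unless we say otherwise. For $\delta\in(0,1)$, put
$$\Delta=u-\ell,\qquad \alpha=1-u,\qquad \iota=\log\frac{4|\mathcal A|}{\delta},\qquad \Lambda=\log\frac{4dB\iota}{\Delta}.$$
The letters $c$ and $C$ denote positive absolute constants.

### 3.2 Concurrent learning

**Definition 3.** At the $n$-th play of a pair, *action elimination Q-learning* performs the update
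$$Q(s_t,a_t)\leftarrow(1-\rho_n)Q(s_t,a_t)+\rho_n\Big(r_t+\gamma\max_{a\in A_{t+1}}Q(s_{t+1},a)\Big),$$
where $\rho_n\in[0,1]$, $\sum\rho_n=\infty$ and $\sum\rho_n^2<\infty$.

Our first result strengthens Proposition 1 of Zahavy et al. It is proved in Appendix A.

**Theorem 1.** *Let $\ell\le3/4$, and consider any of the following cases:*

- *(a) $\Psi=\alpha$, with no further assumption;*
- *(b) $\Psi=0$, if $\alpha^2d\le c/\Lambda$;*
- *(c) $\Psi=\alpha^3$, if the instance is decoupled.*

*There is an elimination rule for which the following hold with probability at least $1-\delta$.*

1. *No valid pair is ever eliminated.*
2. *Every invalid pair is played at most $C\Lambda^2(d+\iota)/\Delta^2$ times, and every action satisfies*
$$N_a\le C\Lambda^3\,\frac{d\iota+\Psi d^2}{\Delta^2}.$$
3. *If every pair that is never eliminated is played infinitely often, action elimination Q-learning converges to $Q^*$ on all valid pairs.*

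*In case (a), the rule need not know $u$. For $\ell>3/4$, conclusions 1–3 hold with $\Psi=1$.*

Zahavy et al. use $\ell=0.5$ and $\ell=0.6$. Both values are also covered by our lower bounds, which are proved in Appendix B.

**Theorem 2.** *Let $1/4\le\ell\le3/4$, $\delta\le1/20$, $|\mathcal A|\ge2$ and $B\ge5\sqrt d$. Consider a possibly randomized rule. Suppose that on every decoupled instance, with probability at least $1-\delta$, it eliminates no valid pair and has $\max_aN_a\le N$. Then:*

1. *$N\ge c\,d\log(1/\delta)/\Delta^2$.*
2. *If $\alpha^2d\ge C\log(2d/\Delta)$, then $N\ge c\,\alpha^3d^2/\Delta^2$.*
3. *If $\alpha^2d\ge C\log(2d/\Delta)$ and the guarantee holds on all instances, then $N\ge c\,\alpha d^2/\Delta^2$.*

When the condition in item 2 fails, $\alpha^3d^2\le Cd\log(2d/\Delta)$. The decoupled bounds therefore match, up to logarithmic factors, for every $u$. The general bounds match outside the window $c/\Lambda<\alpha^2d<C\log(2d/\Delta)$. Across this window the cost rises from about $d$ to about $d^{3/2}$.

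## 4 Method

Each action has its own copy of the rule. We fix an action, write $\theta=\theta_a$, and call $x(s)$ valid or invalid according to the pair $(s,a)$. Eliminations are permanent: the rule is not consulted again on a pair that it has eliminated. Let $C_0$ be a sufficiently large absolute constant, and put
$$\mu_0=\frac{u+\ell}2,\qquad J=\lceil\log_2(2d)\rceil,\qquad \delta'=\frac{\delta}{5J|\mathcal A|},\qquad\lambda=\log\frac1{\delta'}.$$

**Buffers:** A buffer with integer parameter $m\ge1$ stores vectors $x_i$ with labels $\tilde e_i$, and keeps $V=I+\sum_ix_ix_i^\top$. It *covers* $x$ if $x^\top V^{-1}x\le1/m$. Only uncovered vectors are ever stored. We write $\Gamma=2d\log(2mB^2)$.

Labels are either all *measured* ($\tilde e_i=e_i$, the observed signal) or all *imputed* ($\tilde e_i=1$). With $\hat\theta=V^{-1}\sum_i\tilde e_ix_i$, the *ridge test* of radius $\beta$ eliminates a covered $x$ if
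$$\hat\theta^\top x-\sqrt{\beta/m}>\ell.\tag{1}$$
Let $q_i=x_i^\top V^{-1}x_i$, evaluated just before $x_i$ is stored, and let $\omega_i=q_i/(1+q_i)$. With measured labels we use the radius
$$\hat\beta=1+4\sum_i\omega_i(1-e_i)+6\lambda.$$

**The basic rule:** Keep one measured buffer with $m=\lceil C_0(d\Lambda+\iota)/\Delta^2\rceil$. Admit uncovered vectors, and store them when played. Decide covered vectors by (1).

This rule gives $\Psi=1$, which suffices when $\alpha>1/20$. In the rest of this section, $\alpha\le1/20$ and $\ell\le3/4$, so $\Delta\ge1/5$.

**Filters:** A filter takes a weighted majority over a finite set of experts, all of initial weight one. Each expert votes $f=1$ (invalid) or $f=0$ (valid). When the filter is *fed* $(x,e)$, each weight is multiplied by $\exp(2\Delta f(e-\mu_0))$. A *mistake* is a fed round on which the majority vote was wrong.

The *net filter* has one expert for each point $\theta'$ of a $\Delta/(3B)$-net of the unit ball. That expert votes invalid when $\theta'^\top x\ge\mu_0$. The net can be chosen with at most $(1+30B)^d$ points, and one of these experts is always right.

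**Repairs:** A *repaired predictor* on a buffer keeps an offset $z$, initially zero, and uses $\hat\theta=V^{-1}(\sum_i\tilde e_ix_i+z)$. It calls $x$ invalid when $\hat\theta^\top x\ge\mu_0$. A *repair* at a covered $x$ reverses the call. It adds $\frac{m\Delta}2x$ to $z$ if the new call is invalid, and subtracts this vector otherwise. The repair is *correct* if the new call is true.

**The cascade:** Valid vectors are the main source of noise in a buffer. Algorithm 1 halves our bound on their number at each level. It uses measured labels and $\chi=1$ in case (a), and imputed labels and $\chi=0$ in case (b). Put
$$m=\lceil C_0(\iota+\Lambda+\chi\alpha d\Lambda)\rceil,\qquad n=m^2d,\qquad H=\log(32nB^2),\qquad M_j=150\,(Hd2^{1-j}+\lambda).$$

There are $J$ buffers and $J$ filters. Filter 1 is the net filter. Filter $j+1$ has one expert for each set $I\subseteq\{1,\dots,n\}$ with $|I|\le d2^{-j}$. This expert runs a repaired predictor on buffer $j$, and repairs at the $i$-th round fed to filter $j+1$ exactly when $i\in I$. Its vote on an input is the call it would make if that input were fed next.

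> **Algorithm 1** (cases (a) and (b)). On input $x$:
>
> 1. For $j=1,\dots,J$: if filter $j$ votes valid, or buffer $j$ does not cover $x$, admit the action and *stop at level $j$*.
> 2. If $x$ passes all levels, decide by (1) on buffer $J$. The radius is $\hat\beta$ for measured labels and $1+M_J+2m\alpha^2\Gamma$ for imputed labels.
>
> If the action is played and gives signal $e$, feed $(x,e)$ to filter 1. If $x$ stopped at level $j\ge2$, feed it to filter $j$ too. If $x$ stopped at a level whose filter voted invalid, store it in that level's buffer.

**The lifted rule:** In the decoupled model we can use a union bound over the vectors actually tested. A tensor lift keeps their number at $\exp(\tilde O(1+\alpha^2d))$. Each test involves noise of variance at most $\alpha$, and these two facts produce the factor $\alpha^3$. Put
$$m=\lceil C_0(\iota+\Lambda^2+\alpha^3d\Lambda)\rceil,\qquad k=\lceil400\alpha^2d+2\log(256B^2)\rceil,\qquad \phi(x)=(8,8x)^{\otimes k}.$$

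We keep the net filter, two measured buffers with parameter $m$, and an unlabeled *lifted buffer* with parameter 1 for the vectors $\phi(x)$. For a covered $x$, let $w_i=x^\top V^{-1}x_i$. The *clipped test with parameter $\nu$* calls $x$ invalid when
$$\hat\mu:=\sum_iw_i-\sum_{i:\,|w_i|\le40\nu/m}w_i(1-e_i)\ \ge\ \mu_0.$$

> **Algorithm 2** (case (c)). On input $x$, follow the first line that applies.
>
> 1. If the lifted buffer covers $\phi(x)$, eliminate.
> 2. If the filter votes valid, admit. If the action is played, feed $(x,e)$ to the filter.
> 3. If buffer 1 does not cover $x$, admit. If the action is played, store $(x,e)$ in buffer 1.
> 4. If buffer 2 does not cover $x$, admit. If the action is played, run the clipped test on buffer 1 with $\nu=1$. If it says invalid, store $(x,e)$ in buffer 2. Otherwise feed $(x,0)$ to the filter.
> 5. Run the clipped test on buffer 2 with $\nu=\alpha$. If it says invalid, eliminate and store $\phi(x)$ in the lifted buffer. Otherwise admit and feed $(x,0)$ to the filter.

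## 5 Summary

We determined the cost of safe action elimination with a linear signal, up to logarithmic factors. It is linear in $d$ up to a miss rate of about $d^{-1/2}$ in general, and up to about $d^{-1/3}$ for a decoupled signal.

The results are statistical. Algorithms 1 and 2 keep exponentially many experts, and finding efficient versions is open. In cases (b) and (c), safety relies on a correct value of $u$. The lower bounds use large state spaces whose features are revealed on arrival. We have not determined the general rate inside the logarithmic window around $d^{-1/2}$, or the optimal rates for $\ell\notin[1/4,3/4]$.

## References

- Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.
- P. Auer. Using confidence bounds for exploitation-exploration trade-offs. JMLR, 2002.
- A. Barvinok. Thrifty approximations of convex bodies by polytopes. arXiv:1206.3993, 2012.
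- S. Ben-David, D. Pál, S. Shalev-Shwartz. Agnostic online learning. COLT, 2009.
- H. Brascamp, E. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. J. Funct. Anal., 1976.
- N. Cesa-Bianchi, C. Gentile, F. Orabona. Robust bounds for classification via selective sampling. ICML, 2009.
- V. Dani, T. Hayes, S. Kakade. Stochastic linear optimization under bandit feedback. COLT, 2008.
- O. Dekel, C. Gentile, K. Sridharan. Selective sampling and active learning from single and multiple teachers. JMLR, 2012.
- S. Du, S. Kakade, R. Wang, L. Yang. Is a good representation sufficient for sample efficient reinforcement learning? ICLR, 2020.
- E. Even-Dar, S. Mannor, Y. Mansour. Action elimination and stopping conditions for reinforcement learning. ICML, 2003.
- J. He, D. Zhou, Q. Gu. Uniform-PAC bounds for reinforcement learning with linear function approximation. arXiv:2106.11612, 2021.
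- D. Helmbold, N. Littlestone, P. Long. Apple tasting. Information and Computation, 2000.
- T. Jin. Nearly minimax-optimal regret for linear contextual bandits with arbitrary adaptive action sets. arXiv:2609.15170, 2026.
- T. Lattimore, C. Szepesvári, G. Weisz. Learning with good feature representations in bandits and in RL with a generative model. ICML, 2020.
- N. Littlestone, M. Warmuth. The weighted majority algorithm. Information and Computation, 1994.
- S. Reboul, L. Croissant, H. Halconruy. Confessions of a masked MDP. arXiv:2610.28360, 2026.
- T. Zahavy, M. Haroush, N. Merlis, D. Mankowitz, S. Mannor. Learn what not to learn: Action elimination with deep reinforcement learning. NeurIPS, 2018.
- H. Zhao, J. He, D. Zhou, T. Zhang, Q. Gu. Variance-dependent regret bounds for linear bandits and reinforcement learning: Adaptivity and computational efficiency. COLT, 2023.
- D. Zhou, Q. Gu, C. Szepesvári. Nearly minimax optimal reinforcement learning for linear mixture Markov decision processes. COLT, 2021.

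## Appendix A: Proof of Theorem 1

We analyze the components, then the rules, and finally Q-learning. For each action, the failure probabilities below sum to at most $5J\delta'=\delta/|\mathcal A|$.

We use Ville's inequality: a nonnegative supermartingale started at $Z_0$ stays below $Z_0/\delta'$ forever with probability at least $1-\delta'$.

If $Y_i\in[0,1]$ are adapted with conditional means $\bar Y_i$, then conditionally $\mathbb E\exp(Y_i)\le\exp(2\bar Y_i)$ and $\mathbb E\exp(-Y_i)\le\exp(-\bar Y_i/2)$. Hence each of
$$\sum Y_i\le2\sum\bar Y_i+\lambda,\qquad\sum\bar Y_i\le2\sum Y_i+2\lambda\tag{2}$$
holds at all times with probability at least $1-\delta'$.

We have $J\le C\Lambda$ and $\lambda\le C(\iota+\Lambda)$. All three choices of $m$ satisfy $\log m\le C(\Lambda+\log C_0)$, with $C$ independent of $C_0$. This is why a large $C_0$ meets the requirements on $m$ below.

### A.1 Components

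**Lemma 1.** *A buffer holds at most $2m\Gamma$ vectors and satisfies $\log\det V\le\Gamma$. No vector is stored more than $m$ times.*

*Proof.* Each storage multiplies $\det V$ by more than $1+1/m\ge\exp(1/(2m))$. Write the number of stored vectors as $2mdy$, and put $K=2mB^2$. The AM–GM inequality gives
$$\exp(y)\le(\det V)^{1/d}\le1+Ky.$$
Since $\exp(y)-1\ge y\exp(y/2)$, we get $y\le2\log K$. Consequently $(\det V)^{1/d}\le1+2K\log K\le K^2$. These are the first two claims.

After $m$ copies of $x$ are stored, $x^\top V^{-1}x\le\|x\|^2/(1+m\|x\|^2)\le1/m$, so $x$ is covered. ∎

**Lemma 2.** *Suppose that the votes and the decision to feed are determined before the fed signal is drawn. Suppose also that this signal has conditional mean at most $\ell$ on valid inputs and at least $u$ on invalid inputs. With probability at least $1-\delta'$, a filter with $E$ experts has made at most $6(\log E+\lambda)/\Delta^2$ mistakes at every time at which some expert has been right on all fed rounds.*

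*Proof.* Let $f^*$ denote the true label, and put
$$Z=\sum_{\text{experts}}\exp\Big(2\Delta\sum_{\text{fed rounds}}(f-f^*)(e-\mu_0)\Big).$$
The summands are proportional to the weights. In a fed round, a right expert's summand does not change. By Hoeffding's lemma, a wrong expert's summand is multiplied by a factor of conditional mean at most $\exp(-\Delta^2+\Delta^2/2)$.

On a mistake at least half of the weight is wrong. So $Z$ shrinks in conditional mean by a factor of at most $\frac12(1+\exp(-\Delta^2/2))\le\exp(-\Delta^2/6)$.

If $M$ counts the mistakes, $Z\exp(\Delta^2M/6)$ is therefore a supermartingale started at $E$. Apply Ville's inequality, and note that $Z\ge1$ while some expert has always been right. ∎

**Lemma 3.** *Consider a repaired predictor whose repairs are adapted and correct. Let $R$ count its repairs, let $h$ count the valid vectors stored in its buffer, and let $\Phi=\|\hat\theta-\theta\|_V^2$. With imputed labels, at all times,*
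$$\Phi+\tfrac14m\Delta^2R\le1+h+2m\alpha^2\Gamma.\tag{3}$$
*With measured labels, with probability at least $1-4\delta'$, at all times,*
$$\Phi+\tfrac14m\Delta^2R\le\hat\beta\le1+8\min\{\Gamma,\ h+\alpha\Gamma\}+10\lambda.\tag{4}$$

*Proof.* Put $\xi=V(\hat\theta-\theta)$, so that $\Phi=\xi^\top V^{-1}\xi$. Initially $\Phi\le1$.

A correct repair adds $\sigma\frac{m\Delta}2x$ to $\xi$, where the sign $\sigma$ satisfies $\sigma x^\top(\hat\theta-\theta)\le-\Delta/2$. Since $x$ is covered, the change in $\Phi$ is at most $-m\Delta^2/2+m\Delta^2/4=-m\Delta^2/4$.

Storing $x_i$ adds $\eta_ix_i$ to $\xi$, where $\eta_i=\tilde e_i-\theta^\top x_i$. Let $g_i=x_i^\top(\hat\theta-\theta)$ just before the storage. By the Sherman–Morrison formula, $\Phi$ changes by
$$\omega_i\eta_i^2+X_i,\qquad X_i=\frac{2\eta_ig_i-g_i^2}{1+q_i}.$$
This is at most $\eta_i^2$. With imputed labels, $\eta_i^2\le1$ for valid vectors and $\eta_i^2\le\alpha^2$ for invalid ones. Lemma 1 then gives (3).

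With measured labels, Hoeffding's lemma gives $\mathbb E\exp(X_i)\le1$ conditionally. So $\sum X_i\le\lambda$ at all times, with probability at least $1-\delta'$. Put
$$P=\sum\omega_i(1-\theta^\top x_i),\qquad \hat P=\sum\omega_i(1-e_i).$$
The conditional variance of $e_i$ is at most $1-\theta^\top x_i$. Three applications of (2) give
$$\sum\omega_i\eta_i^2\le2P+\lambda,\qquad P\le2\hat P+2\lambda,\qquad\hat P\le2P+\lambda.$$
Hence $\Phi+\frac14m\Delta^2R\le1+2P+2\lambda\le\hat\beta\le1+8P+10\lambda$.

Finally, $\sum\omega_i\le\sum\log(1+q_i)=\log\det V\le\Gamma$, so $P\le\min\{\Gamma,h+\alpha\Gamma\}$. ∎

A covered $x$ satisfies $|(\hat\theta-\theta)^\top x|\le\sqrt{\Phi/m}$. Applied to the predictor with no repairs, this gives:

**(T)** If $\Phi\le\beta$, test (1) eliminates no valid vector. If also $4\beta<m\Delta^2$, it eliminates every covered invalid vector.

### A.2 The basic rule

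For large $C_0$, we have $4(1+8\Gamma+10\lambda)<m\Delta^2$. By (4) and (T), no valid pair is eliminated and every invalid play is stored. Lemma 1 gives at most $m$ plays per invalid pair, and
$$N_a\le2m\Gamma\le Cd\Lambda(d\Lambda+\iota)/\Delta^2.\tag{5}$$
This proves conclusions 1 and 2 when $\ell>3/4$ or $\alpha>1/20$. In A.3 and A.4 we assume $\ell\le3/4$ and $\alpha\le1/20$, so $\Delta\ge1/5$.

### A.3 Cases (a) and (b)

Note that $\Gamma\le2dH$. Choose $C_0$ so that $m\ge10^6(H+\lambda+\chi\alpha\Gamma)$. In case (b), then choose $c$ so that $\alpha^2\Gamma\le1/1200$. Define
$$\beta_j=\begin{cases}1+8M_j+8\alpha\Gamma+10\lambda&\text{in case (a)},\\ 1+M_j+2m\alpha^2\Gamma&\text{in case (b)}.\end{cases}$$
Substituting $M_j$ and using $4/\Delta^2\le100$ gives, in both cases,
$$\frac{4\beta_j}{m\Delta^2}\le\frac12\,d2^{-j}+\frac13.\tag{6}$$

For $j<J$, define the *ideal predictor* on buffer $j$ to repair exactly its wrong calls among the rounds fed to filter $j+1$. Those inputs are covered by buffer $j$, and the repairs are adapted and correct. We work on the event that Lemma 2 holds for all filters, and that Lemma 3 holds for the ideal predictors and for the unrepaired predictor on buffer $J$.

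We claim that filter $j$ makes at most $M_j$ mistakes in total. For $j=1$, this is Lemma 2, since $1+30B\le\exp(H)$.

Assume the claim up to some $j<J$. Every valid vector stored in buffer $j$ was a mistake of filter $j$, so $h\le M_j$. By Lemma 3 and (6), the ideal predictor makes $R\le\frac12d2^{-j}+\frac13$ repairs. Since $R$ is an integer, this implies $R\le d2^{-j}$.

Some expert of filter $j+1$ therefore agrees with the ideal predictor on its first $n$ fed rounds, and is right on all of them. The filter has at most $(n+1)^{d2^{-j}}\le\exp(Hd2^{-j})$ experts. By Lemma 2, it makes at most $M_{j+1}$ mistakes on those rounds.

Each of those rounds is of one of three kinds:

- It is valid. It passed filter 1 and was fed to it, so it is a mistake of filter 1.
- It is invalid and filter $j+1$ voted valid, so it is a mistake of filter $j+1$.
- It is invalid and is stored in buffer $j+1$.

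Their number is at most $2M_1+2m\Gamma<m^2d=n$. So filter $j+1$ is fed fewer than $n$ times in the whole run, which completes the induction.

Buffer $J$ thus holds at most $M_J$ valid vectors. By Lemma 3, the radius of the final test lies between $\Phi$ and $\beta_J$. Since $d2^{-J}\le1/2$, (6) gives $4\beta_J<m\Delta^2$. By (T), the final test is always right.

No valid pair is eliminated, and every invalid play stops at some level, where it is either a filter mistake or stored. An invalid pair is therefore played at most $\sum_j(M_j+m)\le C\Lambda^2(d+\iota)$ times, and
$$N_a\le\sum_{j\le J}(M_j+2m\Gamma)\le Cd\Lambda^2(\iota+\Lambda+\chi\alpha d\Lambda).\tag{7}$$
This proves conclusions 1 and 2.

### A.4 Case (c)

**Lemma 4.** *Let $m\ge1600$. Fix the vectors of a buffer and a covered $x$. Suppose that the stored signals are independent with means $\theta^\top x_i\ge1-\nu$. The clipped test then errs with probability at most $2\exp(-m/(1400\nu))$, read as zero if $\nu=0$.*

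*Proof.* We have $\sum w_i^2\le x^\top V^{-1}x\le1/m$ and
$$\Big|\sum w_i\theta^\top x_i-\theta^\top x\Big|=|x^\top V^{-1}\theta|\le m^{-1/2}\le\tfrac1{40}.$$
If $\nu=0$, all signals equal one, and this proves the claim.

Otherwise put $\tau=40\nu/m$. Dropping the terms with $|w_i|>\tau$ changes the mean by at most $\nu\sum w_i^2/\tau\le1/40$. The remaining terms have total variance at most $\nu/m$, and each is within $\tau$ of its mean. Bernstein's inequality gives
$$\Pr\Big(|\hat\mu-\mathbb E\hat\mu|\ge\tfrac1{20}\Big)\le2\exp\Big(-\frac{1/400}{2(\nu/m+\tau/60)}\Big)\le2\exp\Big(-\frac m{1400\nu}\Big).$$
Outside this event, $|\hat\mu-\theta^\top x|<1/10\le\Delta/2$. ∎

**Lemma 5.** *The lifted buffer holds at most $(2d+2)^k$ vectors. If all of them come from invalid inputs and it covers $\phi(x)$, then $x$ is invalid.*

*Proof.* The vectors $\phi(x)$ lie in the space of symmetric tensors, of dimension $D=\binom{d+k}k\le(d+1)^k$. They satisfy $\|\phi(x)\|^2\le(128B^2)^k$. By Lemma 1 in that space, and since $k\ge12$, the size $n'$ of the buffer satisfies
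$$n'\le4Dk\log(256B^2)\le2k^2D\le2^kD.$$

Put $\psi=(1/8,-\theta/8)^{\otimes k}$. Then $\langle\psi,\phi(x)\rangle=(1-\theta^\top x)^k$ and $\|\psi\|^2\le32^{-k}$. Since $\alpha^2(1+d/k)\le1/200$ and $D\le\exp(k)(1+d/k)^k$, we have $D\alpha^{2k}\le64^{-k}$.

If $\phi(x)$ is covered, the Cauchy–Schwarz inequality gives
$$(1-\theta^\top x)^{2k}\le\|\psi\|_V^2\le32^{-k}+n'\alpha^{2k}\le2\cdot32^{-k}<16^{-k}.$$
Thus $\theta^\top x>3/4\ge\ell$. ∎

Define the *ideal run* by replacing the answer of every clipped test, for all actions, with the true label.

In this run, buffer 2 and the lifted buffer contain only invalid inputs. By Lemma 5, no valid pair is eliminated. The artificial signal $0$ is fed only on valid inputs, so Lemma 2 applies. With probability at least $1-\delta'$, the filter makes at most $M=150(d\log(1+30B)+\lambda)$ mistakes.

On this event, every invalid play is a filter mistake or is stored in buffer 1 or 2. So an invalid pair is played at most $M+2m$ times, and $N_a\le M+4m\Gamma$. These are the bounds in conclusion 2.

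Every test ends in a filter mistake or in a storage. There are therefore at most $M+2m\Gamma$ tests on buffer 1 and at most $M+(2d+2)^k$ tests on buffer 2.

It remains to couple the two runs. By decoupling, we can generate the signals from two independent sequences of uniform variables, independent of all other randomness. Use the first sequence for plays admitted in line 2, and the second for all other plays. The line is determined before the signal is drawn.

No decision in the ideal run uses the second sequence. Condition on all other randomness. This fixes the trajectory, the filter mistakes, the stored vectors and the tested inputs. The stored signals remain independent with their original means.

On the filter event, Lemma 4 bounds the conditional probability that some clipped test for this action, computed on the ideal run's data, is wrong by
$$2(M+2m\Gamma)\exp\Big(-\frac m{1400}\Big)+2\big(M+(2d+2)^k\big)\exp\Big(-\frac m{1400\alpha}\Big).$$
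Since $\alpha k\log(2d+2)\le C(\alpha^3d\Lambda+\Lambda^2)$, this is at most $2\delta'$ for large $C_0$.

If no such test is wrong for any action, induction on time shows that the real and ideal runs coincide. This proves conclusions 1 and 2.

### A.5 Case (a) with unknown $u$

The basic rule and the measured cascade eliminate only through (1), with radius $\hat\beta$. The proof of $\Phi\le\hat\beta$ for the unrepaired predictor does not involve $u$. Both rules therefore remain safe when given a wrong value of $u$.

For each $i\ge1$, run copies of the case (a) rule with the guesses $\ell+(1-\ell)2^{-i}$ and $1-(1-\ell)2^{-i}$, each with failure probability $\delta2^{-i-1}$. Eliminate when any copy does. From the viewpoint of one copy, the others are part of the behavior.

Some guess $u'\le u$ with $i\le C\Lambda$ satisfies $u'-\ell\ge\Delta/2$ and $1-u'\le2\max\{\alpha,1/d\}$. To find it, use the first family if $u\le(1+\ell)/2$ and the second otherwise.

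For that copy, $\iota$ grows by at most $C\Lambda$. So (5), (7) and the per-pair bounds change only by constant factors. A union bound over the copies finishes the argument.

### A.6 Convergence

Assume conclusions 1 and 2 and the hypothesis of conclusion 3. Each invalid pair is played finitely often, so it is eventually eliminated. After a finite time, $A_t$ is therefore exactly the set of valid actions at $s_t$.

Let $W$ start at zero and follow the update of Definition 3 with the target $r_t+\gamma V^*(s_{t+1})-Q^*(s_t,a_t)$. For a fixed pair, the successive targets are independent, bounded and centered. By the Robbins–Monro theorem, $W(s,a)\to0$ almost surely for every pair played infinitely often.

Put $U=Q-Q^*-W$, and take maximum norms over valid pairs. Optimal actions are valid, so each sufficiently late update satisfies
$$|U_{\rm new}(s,a)|\le(1-\rho_n)|U(s,a)|+\rho_n\gamma(\|U\|_\infty+\|W\|_\infty).$$
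Since $W$ is bounded and $\gamma<1$, so is $U$. Since $\sum\rho_n=\infty$ and $W\to0$, the recursion gives $\limsup\|U\|_\infty\le\gamma\limsup\|U\|_\infty$. Hence $Q\to Q^*$ on valid pairs. ∎

## Appendix B: Proof of Theorem 2

In all instances below, one action $a$ has reward 0 and Bernoulli signals. The other actions have reward 1 and parameter zero, so they are valid and optimal. They reveal nothing, and we may assume that the rule always admits them. The behavior plays $a$ whenever it is admissible.

We describe the instances before rescaling. The product of the two norm bounds is at most $5\sqrt d$. We may take $N$ to be an integer.

### B.1 Item 1

Let the states form a deterministic cycle of length $d$, with the standard basis vectors as features. Under $P_0$, all coordinates of $\theta_a$ equal $u$. Under $P_j$, coordinate $j$ is changed to $\ell$. These instances are decoupled.

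Stop after $N+1$ laps, or just before the $(N+1)$-st play of $a$ if that comes first. Let $n_j$ count the plays of $a$ at state $j$, and let $E_j$ be the event that $a$ is eliminated there before the stop.

The guarantee gives $P_0(E_j)\ge1-\delta$ and $P_j(E_j)\le\delta$. Write $\mathrm{kl}$ for the Bernoulli divergence. The chain rule and data processing give
$$\mathbb E_0[n_j]\,\mathrm{kl}(u,\ell)\ge\mathrm{kl}(1-\delta,\delta)\ge c\log(1/\delta).$$
Sum over $j$, and use $\sum n_j\le N$ and $\mathrm{kl}(u,\ell)\le\Delta^2/(\ell(1-\ell))\le16\Delta^2/3$.

### B.2 Items 2 and 3

**Parameters.** We may assume $N\le d^2/\Delta^2$. Put
$$d'=d-1,\qquad g=\tfrac14\min\{\alpha,\Delta\},\qquad\kappa=\Delta+g,\qquad\varepsilon=g/\kappa\ge\alpha/5,$$
$$q=2\exp(-\varepsilon^2d'/8),\qquad n=\lfloor\exp(\varepsilon^2d'/32)\rfloor.$$
When the constant in the hypothesis is large enough, $d'$ and $n$ exceed any prescribed absolute constant, and
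$$n^2q\le1,\qquad N+1\le\sqrt n,\qquad\log n\ge c\alpha^2d.$$

Let $\pi$ be the law $\mathcal N(0,I_{d'}/d')$ conditioned on the ball of radius 2. Draw $v\sim\pi$ and set $\theta_a=(u+g,-\kappa v)$. Features have the form $(1,z)$ with $\|z\|\le2$.

- If $|\langle z,v\rangle|\le\varepsilon$, the mean signal lies in $[u,1-\alpha/2]$, and the pair is invalid.
- If $\langle z,v\rangle=1$, the mean signal is $\ell$, and the pair is valid.

We use three standard facts.

**(F1)** Suppose that a density is proportional to $\exp(-d'\|v\|^2/2)$ times a log-concave function. Then its covariance is at most $I/d'$ (Brascamp and Lieb, 1976). This also applies to its exponential tilts, so $\langle z,v-\mathbb Ev\rangle$ is sub-Gaussian with variance proxy $\|z\|^2/d'$. For $\|z\|\le2$, it exceeds $\varepsilon$ in absolute value with probability at most $q$.

**(F2)** For every orthogonal projection $\Pi$ of rank at least $d'-1$, we have $\pi(\|\Pi v\|<1/2)\le\exp(-cd)$. This follows from the lower tail of the $\chi^2$ law, since the conditioning event has probability at least $3/4$.

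**(F3)** For laws $P,P'$ and an event $E$, $\mathrm{KL}(P\|P')\ge P(E)\log(1/P'(E))-\log2$.

**The experiment.** It has at most $n$ rounds. Let $\mathcal H_t$ be the history before round $t$, including the rule's random seed. In round $t$, draw $v'$ independently of $v$ given $\mathcal H_t$, as follows.

- For item 2, draw $v'$ from $\pi$, and let $\Pi_t=I$.
- For item 3, draw $v'$ from the posterior of $v$, and let $\Pi_t$ project onto the orthogonal complement of the posterior mean.

Define
$$f_t(w)=\begin{cases}\Pi_tw/\|\Pi_tw\|^2&\text{if }\|\Pi_tw\|\ge1/2,\\0&\text{otherwise,}\end{cases}\qquad z_t=f_t(v').$$
Then $\|f_t(w)\|\le2$, and $\langle f_t(w),w\rangle=1$ whenever $f_t(w)\ne0$.

If $|\langle z_t,v\rangle|>\varepsilon$, the experiment *aborts*. Otherwise the rule is shown $(1,z_t)$, and receives a signal if it admits $a$. The experiment also ends at the $(N+1)$-st admission, before that signal is drawn.

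Until the experiment ends, the posterior is proportional to $\pi$ times the indicators of the slabs $|\langle z_i,v\rangle|\le\varepsilon$ times the Bernoulli likelihoods. Those likelihoods are affine in $v$ and positive on the slabs. So (F1) applies to the posterior.

The probability of aborting in any given round is at most $q$. For item 2, apply (F1) to the centered prior, since the $z_t$ can be drawn in advance independently of $v$. For item 3, apply (F1) to the posterior, whose mean is orthogonal to $z_t$.

**Information.** Apply the chain rule to the mutual information $\mathrm I(v;\mathcal H_t)$. The seed, the vectors $z_i$ and the decisions contribute nothing. Each abort indicator contributes at most its entropy, which is at most $2\sqrt q\le2/n$.

Consider a signal with mean $\mu(v)$, and let $\bar\mu\in[1/4,1-\alpha/2]$ be its posterior average. By (F1), the signal contributes at most
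$$\mathbb E\,\mathrm{kl}(\mu(v),\bar\mu)\le\frac{\operatorname{Var}\mu(v)}{\bar\mu(1-\bar\mu)}\le\frac{4\kappa^2/d'}{\alpha/8}\le\frac{50\Delta^2}{\alpha d'}.$$
There are at most $N$ signals, so for every $t\le n$,
$$\mathrm I(v;\mathcal H_t)\le2+\frac{50N\Delta^2}{\alpha d'}.\tag{8}$$

**Realization by MDPs.** For item 2, take a deterministic chain of $n$ states, and draw $z_1,\dots,z_n$ in advance.

For item 3, take a ternary tree with $n$ levels. The three children of a node correspond to "$a$ not played", "signal 0" and "signal 1". Starting from the root, draw a vector $z$ at every node, using the posterior formula for the path to that node. This formula is defined on every path, because the slabs contain a neighborhood of the origin. It involves neither the true $v$ nor the rule's seed.

In both cases, make the last level absorbing. Then draw $v$, and replace by $0$ every $z$ with $|\langle z,v\rangle|>\varepsilon$. Each outcome is a legal finite instance in which $a$ is invalid everywhere. For item 2, it is decoupled.

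The run on this random instance agrees with the experiment until the experiment ends. By the guarantee, an $(N+1)$-st admission occurs with probability at most $\delta$. So each round is reached with probability at least $1-\delta-nq$.

For a fixed $t$, define also the *planted* instance. It is the same, except that each node on level $t$ has the feature $(1,f_t(v))$, with $f_t$ computed from the vectors originally drawn along its path. This instance is also legal, and is decoupled for item 2. At such a node, $a$ is valid whenever $f_t(v)\neq0$.

**Conclusion.** Let $G_t(z)$ be the event that round $t$ is reached and that the rule, given $\mathcal H_t$, would admit $a$ on the feature $(1,z)$. The experiment has at most $N+1$ admissions. So some $t\le n$ satisfies
$$\Pr\big(G_t(f_t(v'))\big)\le\frac{N+1}n+q\le\frac2{\sqrt n}.\tag{9}$$

Let $p_0$ be the probability that round $t$ is reached and $f_t(v)=0$. On the planted instance, the rule eliminates a valid pair with probability at most $\delta$. Therefore
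$$\Pr\big(G_t(f_t(v))\big)\ge1-2\delta-nq-p_0\ge0.8-p_0.\tag{10}$$

For item 2, (F2) gives $p_0\le0.3$, so the probability in (10) is at least $1/2$. The law of $(\mathcal H_t,v')$ is the product of the marginals of $(\mathcal H_t,v)$. By (9) and (F3),
$$\mathrm I(v;\mathcal H_t)\ge\tfrac12\log(\sqrt n/2)-\log2.$$
Since $n$ is large and $\log n\ge c\alpha^2d$, (8) gives $N\ge c\alpha^3d^2/\Delta^2$.

For item 3, $(\mathcal H_t,v')$ and $(\mathcal H_t,v)$ have the same law on the event that round $t$ is reached. The probabilities in (9) and (10) are therefore equal, which forces $p_0\ge1/2$. Under the product of the marginals of $(\mathcal H_t,v)$, the event defining $p_0$ has probability at most $\exp(-cd)$, by (F2). By (F3),
$$\mathrm I(v;\mathcal H_t)\ge cd/2-\log2.$$
Since $d$ is large, (8) gives $N\ge c\alpha d^2/\Delta^2$. ∎
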